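\documentclass[10pt,a4paper]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\frku}{\mathfrak{u}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of the Generalization Bound for\\
Higher-order Quasi-Monte Carlo Training\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

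\begin{document}
\maketitle

\begin{abstract}
Longo, Mishra, Rusch and Schwab showed that a deep neural network with
holomorphic activation, fitted to a holomorphic map on $N$ extrapolated
polynomial lattice points of order $\alpha$, has a generalization gap of size
$O(N^{-\alpha})$, uniformly in the input dimension.

We give a short proof of this theorem, including the quadrature estimate on
which it rests. The lattice is compared with the full dyadic grid by one Cauchy
estimate in the binary digits of the input. The grid is compared with the
integral by a symmetry under roots of unity.

No result from Quasi-Monte Carlo theory is assumed. The argument also covers
interlaced rules and the endpoint summability exponent $p=1/\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In uncertainty quantification and in optimal design, one needs the values of a
\emph{data-to-observable map}
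\[
 g\colon Y=[0,1]^d\to\RR^{N_{\mathrm{obs}}}
\]
at many inputs. The dimension $d$ is large, and each value costs the solution of
a PDE. A common remedy is to fit a deep neural network (DNN) to $N$ values of
$g$ and to use it as a \emph{surrogate}. How far the fit can be trusted is
measured by the \emph{generalization gap}, the difference between the error on
all of $Y$ and the error on the training points.

For random training points one expects a gap of order $N^{-1/2}$.
Low-discrepancy sequences give $N^{-1}$, up to a logarithmic factor whose
exponent grows with $d$ \cite{MR21}. Longo, Mishra, Rusch and Schwab
\cite{LMRS21} proposed to train on the nodes of higher-order Quasi-Monte Carlo
(QMC) rules. Their main result \cite[Theorem 3.14]{LMRS21} bounds the gap for
extrapolated polynomial lattice rules of order $\alpha\ge2$ by $CN^{-\alpha}$,
with $C$ independent of $d$, under quantified holomorphy assumptions on $g$ and
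on the network.

Their proof verifies that the squared error is holomorphic and then appeals to a
sizeable body of QMC theory. Holomorphy is converted into a bound in a weighted
Sobolev space with so-called SPOD weights \cite{DLS16}, and the quadrature error
in this space is taken from \cite{DLS22}. Quadrature bounds of this kind rest on
the decay of Walsh coefficients of Sobolev functions \cite{D09,DKLNS14}, on a
multivariate Euler--Maclaurin formula with remainder \cite{DGY19}, and on the
analysis of a component-by-component (CBC) search for SPOD weights. Later work
on QMC training \cite{KKNS25,DFZ26} estimates the mixed derivatives of the
network explicitly, and again passes through weighted function spaces. We know
of no earlier proof of the theorem that avoids these spaces.

The present note makes the following \emph{contributions}.
\begin{itemize}
\item We treat each binary digit of the input as a complex variable. One Cauchy
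estimate then bounds the Fourier coefficients of the integrand on a finite cube
$\{0,1\}^{dm}$ (Lemma \ref{lem:coef}). This replaces the Sobolev space, the SPOD
weights and the theory of Walsh series.
\item We obtain the expansion needed for extrapolation from the rotation
invariance of one random vector (Proposition \ref{prop:grid}). This replaces the
Euler--Maclaurin formula, and the remainder is independent of $d$ without
further work.
\item We deduce the theorem of \cite{LMRS21} for every order $\alpha\ge2$, with
deterministic CBC generating vectors (Theorem \ref{thm:gap}). Interlaced rules
and the endpoint $p=1/\alpha$ are included.
\end{itemize}

Several ideas are borrowed. The comparison of a lattice with the full grid is
due to Dick, Goda and Yoshiki \cite{DGY19}. Fourier analysis on finitely many
digits appears in \cite{MSM14}. Lemma \ref{lem:coef} is a finite, holomorphic
version of Yoshiki's bound by dyadic differences \cite{Y17}, and weights that
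involve all digits are used in \cite{S17,DGSY17}. Proposition \ref{prop:cbc} is
the usual CBC averaging argument \cite{DKPS05}, and the summation \eqref{eq:K}
is of the kind used in \cite{KSS12}. The layer-by-layer argument in Proposition
\ref{prop:holo} is that of \cite{LMRS21}. Proposition \ref{prop:grid} combines
the representation of Bernoulli numbers as moments of a complex random variable
(see, e.g., \cite{BV12}) with the root-of-unity sums in Good's formula for
cumulants \cite{G75}. Everything we need from these sources is proved below.

Section \ref{sec:setting} defines the training points, the networks and the
errors. Section \ref{sec:analysis} contains the proof, and Section
\ref{sec:discussion} comments on its scope.

\section{Deep learning on polynomial lattice points}
\label{sec:setting}
We recall the setting of \cite{LMRS21}. As there, the base is $2$. We write
$\{1:d\}=\{1,\dots,d\}$.

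\subsection{Extrapolated and interlaced rules}
Let $\calI=\calI_{d,m}=\{1:d\}\times\{1:m\}$. The index $(j,i)$ stands for the
$i$-th binary digit of the $j$-th coordinate. Define the linear map
\[
 y\colon\CC^{\calI}\to\CC^d,\qquad y_j(t)=\sum_{i=1}^m2^{-i}t_{j,i}.
\]
It sends $[0,1]^{\calI}$ into $Y$, and it sends $\{0,1\}^{\calI}$ bijectively
onto the grid $\{0,2^{-m},\dots,1-2^{-m}\}^d$. We write $G_mF$ for the mean of a
function $F$ over this grid.

For each $m\ge1$ fix an irreducible $P\in\FF_2[x]$ of degree $m$, and let
$\FF_{2^m}=\FF_2[x]/(P)$. For a polynomial $u$, let $\res(u)$ be the coefficient
of $x^{-1}$ in $u/P\in\FF_2((x^{-1}))$. This defines an $\FF_2$-linear
functional on $\FF_{2^m}$. It is nonzero, since $\res(x^{m-1})=1$.

\begin{definition}[Polynomial lattice rule \cite{N92}]
Let $q\in(\FF_{2^m}\setminus\{0\})^d$. For $n\in\FF_{2^m}$ define
$t(n)\in\{0,1\}^{\calI}$ by $t_{j,i}(n)=\res(x^{i-1}nq_j)$, which is the
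coefficient of $x^{-i}$ in $nq_j/P$. The rule with generating vector $q$ is
\[
 Q_mF=2^{-m}\sum_{n\in\FF_{2^m}}F\bigl(y(t(n))\bigr).
\]
\end{definition}

\begin{definition}[Extrapolated rule \cite{DGY19}]
Let $m\ge\alpha\ge2$, and let $a_1,\dots,a_\alpha$ solve the Vandermonde system
\begin{equation}\label{eq:rich}
 \sum_{\tau=1}^\alpha a_\tau=1,\qquad
 \sum_{\tau=1}^\alpha a_\tau2^{k(\tau-1)}=0\quad(1\le k<\alpha).
\end{equation}
The extrapolated polynomial lattice (EPL) rule of order $\alpha$ is
$Q=\sum_{\tau=1}^\alpha a_\tau Q_{m-\tau+1}$, where each level has its own
generating vector. It uses $N=2^{m-\alpha+1}+\dots+2^m<2^{m+1}$ points.
\end{definition}

\begin{definition}[Interlaced rule, see \cite{DKLNS14}]\label{def:ipl}
Take a polynomial lattice in dimension $\alpha d$, and move the digits of each
point along the bijection
\[
 \calI_{\alpha d,m}\to\calI_{d,\alpha m},\qquad
 (\alpha(j-1)+\tau,\,i)\mapsto(j,\,\alpha(i-1)+\tau),\quad\tau\in\{1:\alpha\}.
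\]
The mean $Q$ over the resulting $N=2^m$ points of $Y$ is the interlaced
polynomial lattice (IPL) rule of order $\alpha$.
\end{definition}

The generating vectors have to be chosen well: $q=(1,\dots,1)$ puts all points
on the diagonal. The statement in \cite{LMRS21} leaves them implicit, and they
are understood to come from a CBC search. We use the following form of this
search. For $S\subseteq\calI$ put
\[
 S_j=\sum_{i\colon(j,i)\in S}x^{i-1}\in\FF_{2^m},\qquad
 S\cdot q=\sum_{j=1}^dS_jq_j\in\FF_{2^m}.
\]
Let $\calD_j$ be the family of those $S$ for which $S_j\ne0$ and
$S_{j+1}=\dots=S_d=0$. The families $\calD_1,\dots,\calD_d$ partition the
nonempty subsets of $\calI$.

\begin{definition}[CBC vector]
Let $w$ be a nonnegative function on the nonempty subsets of $\calI$. We call
$q$ a CBC vector for $w$ if, for $j=1,\dots,d$ in turn, $q_j$ minimizes
\[
 B_j(q_1,\dots,q_j)=\sum_{S\in\calD_j,\ S\cdot q=0}w(S)
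\]
over $\FF_{2^m}\setminus\{0\}$, the earlier components being fixed.
\end{definition}

\subsection{Neural networks}
Fix a depth $L\ge2$ and widths $d_0=d,d_1,\dots,d_L=N_{\mathrm{obs}}$. Let
$A_\ell(u)=W^{(\ell)}u+b^{(\ell)}$ with
$W^{(\ell)}\in\RR^{d_\ell\times d_{\ell-1}}$ and $b^{(\ell)}\in\RR^{d_\ell}$. The
network with parameters $\theta=(W^{(\ell)},b^{(\ell)})_{\ell\le L}$ and
activation $\sigma$ is
\[
 \phi_\theta=\Psi\circ A_1,\qquad
 \Psi=A_L\circ\sigma\circ\dots\circ A_2\circ\sigma .
\]
When $d$ varies, $W^{(1)}$ consists of the first $d$ columns of an array in
$\RR^{d_1\times\NN}$.

\subsection{Training and generalization errors}
With $|\cdot|$ the Euclidean norm and $Q$ an EPL or IPL rule of order $\alpha$,
set
\[
 \calE_G(\theta)=\Bigl(\int_Y|g-\phi_\theta|^2\Bigr)^{1/2},\qquad
 \calE_T^{(\alpha)}(\theta)=\bigl|Q(|g-\phi_\theta|^2)\bigr|^{1/2}.
\]
The generalization gap is $|\calE_G(\theta)-\calE_T^{(\alpha)}(\theta)|$.

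\section{Analysis of the generalization gap}
\label{sec:analysis}
Let $\xi(z)=(z+1)/2$, applied in each coordinate, and let
$\calS_R=\{z\in\CC:|\Im z|<R\}$.

\begin{definition}[$(\beta,p,\eps)$-holomorphy \cite{CCS15,DLS16}]
Let $\eps>0$, $0<p<1$, and let $\beta\in\ell^p(\NN)$ be nonnegative. Call
$\rho\in(1,\infty)^\NN$ admissible if $\sum_j(\rho_j-1)\beta_j\le\eps$. A map on
$[-1,1]^\NN$ is $(\beta,p,\eps)$-holomorphic if, for every admissible $\rho$, it
has an extension to
\[
 \prod_{j\ge1}\calT_{\rho_j},\qquad
 \calT_{\rho_j}=\{z\in\CC:\dist(z,[-1,1])<\rho_j-1\},
\]
that is holomorphic in each variable and is bounded by a constant $C_\eps$
independent of $\rho$.
\end{definition}

In \cite{LMRS21} the bound is required on slightly larger sets, which we shall
not need. Throughout, $\alpha\ge2$ is an integer, $0<p\le1/\alpha$, $R,R'>0$ and
$0<\eps<2R$. We assume the following.
\begin{itemize}
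\item[(A1)] $g(y)=\bar g(y,\frac12,\frac12,\dots)$, where
$\bar g\circ\xi\colon[-1,1]^\NN\to\CC^{d_L}$ is $(\beta,p,\eps)$-holomorphic.
\item[(A2)] The maps $\sigma\colon\calS_R^{d_\ell}\to\calS_{R'}^{d_\ell}$,
$1\le\ell<L$, are holomorphic, and
\[
 \max_i|W^{(1)}_{ij}|\le\beta_j\quad(j\in\NN),\qquad
 \max_i\sum_j|W^{(\ell)}_{ij}|\le\frac R{R'}\quad(2\le\ell<L).
\]
\end{itemize}
These are the hypotheses of \cite[Theorem 3.14]{LMRS21}, where $p<1/\alpha$.
That theorem also assumes a positive lower bound on $\calE_G$, which enters only
in the last step.

\subsection{Quantified holomorphy of the squared error}
A single complex domain suffices for the whole proof, namely
\[
 \Omega=\Bigl\{y+z:\ y\in Y,\ z\in\CC^d,\
 \sum_{j=1}^d\beta_j|z_j|<\frac\eps2\Bigr\}.
\]

\begin{proposition}\label{prop:holo}
The function $|g-\phi_\theta|^2$ extends from $Y$ to a holomorphic function $F$
on $\Omega$ with $|F|\le M$, where $M$ is independent of $d$.
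\end{proposition}

\begin{proof}
By (A1) and Hartogs' theorem, $g$ has a holomorphic extension bounded by $C_\eps$
to each set $\xi(\calT_{\rho_1}\times\dots\times\calT_{\rho_d})$ with $\rho$
admissible. These sets are open and convex and contain $Y$, so the extensions
agree on overlaps. The sets cover $\Omega$: given $y+z\in\Omega$, put $z_j=0$ for
$j>d$ and take $\rho_j=1+2|z_j|+\eta$ with $\eta>0$ small.

The weights and biases are real. By (A2), $A_\ell$ therefore maps
$\calS_{R'}^{d_{\ell-1}}$ into $\calS_R^{d_\ell}$ for $2\le\ell<L$, so $\Psi$ is
holomorphic on $\calS_R^{d_1}$. Moreover, $A_1$ maps $\Omega$ into
\[
 \calC=\bigl\{u\in\CC^{d_1}:\ |\Re u_i-b^{(1)}_i|\le\|\beta\|_1+\eps/2,\
 |\Im u_i|\le\eps/2\ \text{ for all }i\bigr\}.
\]
This is a compact subset of $\calS_R^{d_1}$, and neither $\calC$ nor $\Psi$
depends on $d$. Thus $\Delta=g-\phi_\theta$ is holomorphic on $\Omega$ and bounded
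by $C_\eps+\max_\calC|\Psi|$. Since $\Omega$ is invariant under conjugation, we
may take $F(z)=\sum_i\Delta_i(z)\overline{\Delta_i(\bar z)}$ and
$M=(C_\eps+\max_\calC|\Psi|)^2$.
\end{proof}

In the next two sections we use only that $F$ is holomorphic and bounded by $M$
on $\Omega$.

\subsection{Comparison of the lattice with the grid}
A function $f$ on $\{0,1\}^\calI$ has the finite Fourier expansion
$f=\sum_{S\subseteq\calI}\hat f(S)\chi_S$, where
$\chi_S(t)=\prod_{s\in S}(-1)^{t_s}$ and $\hat f(S)$ is the mean of $f\chi_S$. For
$f(t)=F(y(t))$ we have $\hat f(\emptyset)=G_mF$. For finite nonempty
$S\subset\NN^2$ define
\begin{equation}\label{eq:w}
 w_\beta(S)=|S|^{|S|}\prod_{s\in S}\lambda_s,\qquad
 \lambda_{j,i}=\frac{\beta_j2^{-i}}\eps .
\end{equation}
Since $p\le1/\alpha$, the sum $\Lambda=\sum_{s\in\NN^2}\lambda_s^{1/\alpha}$ is
finite. Each set of $k$ indices occurs $k!$ times in the expansion of
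$\Lambda^k$. Hence
\begin{equation}\label{eq:K}
 \sum_Sw_\beta(S)^{1/\alpha}\le
 K:=\sum_{k\ge1}\frac{k^{k/\alpha}\Lambda^k}{k!}<\infty,
\end{equation}
where the series converges because $k!\ge(k/e)^k$ and $\alpha>1$.

\begin{lemma}\label{lem:coef}
Let $f(t)=F(y(t))$. Then $|\hat f(S)|\le Mw_\beta(T)$ whenever
$\emptyset\ne T\subseteq S\subseteq\calI$.
\end{lemma}

\begin{proof}
Let $k=|T|$ and $t\in[0,1]^\calI$, so that $y(t)\in Y$. Move each $t_s$, $s\in T$,
by a complex number of modulus less than $1/(2k\lambda_s)$; if $\lambda_s=0$, any
modulus is allowed. Then $y(t)$ moves by a vector $z$ with
$\sum_j\beta_j|z_j|<\eps/2$, so it stays in $\Omega$. Cauchy's estimate on this
polydisc gives
\[
 |\partial_Tf(t)|\le M\prod_{s\in T}2k\lambda_s=2^kMw_\beta(T),\qquad
 \partial_T=\prod_{s\in T}\frac\partial{\partial t_s}.
\]
Now fix the digits outside $T$. By the fundamental theorem of calculus in each
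variable, the mean of $f\chi_S$ over the digits in $T$ is
$\pm2^{-k}\int_{[0,1]^T}\partial_Tf$. Its modulus is at most $Mw_\beta(T)$.
Averaging over the other digits proves the claim.
\end{proof}

\begin{proposition}\label{prop:cbc}
Let $q$ be a CBC vector for $w$. Let $f\colon\{0,1\}^\calI\to\CC$ satisfy
$|\hat f(S)|\le Mw(S)$ for all $S\ne\emptyset$. Then, for every real $\kappa\ge1$,
\[
 \Bigl|2^{-m}\sum_{n\in\FF_{2^m}}f(t(n))-\hat f(\emptyset)\Bigr|
 \le M\Bigl(2^{1-m}\sum_{S\ne\emptyset}w(S)^{1/\kappa}\Bigr)^\kappa .
\]
\end{proposition}

\begin{proof}
We have $\chi_S(t(n))=(-1)^{\res(n\,(S\cdot q))}$. As $\res$ is a nonzero linear
functional on a field, the mean of this sign over $n$ is $1$ if $S\cdot q=0$, and
$0$ otherwise. So the left-hand side equals
\[
 \Bigl|\sum_{S\ne\emptyset,\ S\cdot q=0}\hat f(S)\Bigr|\le M(B_1+\dots+B_d).
\]
Fix $q_1,\dots,q_{j-1}$. Each $S\in\calD_j$ has $S_j\ne0$, so it satisfies
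$S\cdot q=0$ for at most one value of $q_j$. The minimality of $q_j$ and the
subadditivity of $u\mapsto u^{1/\kappa}$ give
\[
 (2^m-1)B_j^{1/\kappa}
 \le\sum_{q'\ne0}B_j(q_1,\dots,q_{j-1},q')^{1/\kappa}
 \le\sum_{S\in\calD_j}w(S)^{1/\kappa}.
\]
Sum over $j$, use subadditivity once more, and note that $2^m-1\ge2^{m-1}$.
\end{proof}

Take $T=S$ in Lemma \ref{lem:coef} and $\kappa=\alpha$ in Proposition
\ref{prop:cbc}. By \eqref{eq:K}, every CBC vector for $w_\beta$ satisfies
\begin{equation}\label{eq:lattice}
 |Q_mF-G_mF|\le M(2K)^\alpha\,2^{-\alpha m}.
\end{equation}

\subsection{Comparison of the grid with the integral}

\begin{proposition}\label{prop:grid}
Let $\kappa\ge1$ be an integer and $r=r_\kappa=\eps/(2\kappa(1+\|\beta\|_1))$.
There is a polynomial $H_\kappa$ of degree less than $\kappa$ such that
$H_\kappa(0)=\int_YF$ and
\[
 |G_mF-H_\kappa(2^{-m})|\le4M(2/r)^\kappa\,2^{-\kappa m}
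 \qquad\text{for all }m\ge1 .
\]
\end{proposition}

\begin{proof}
Put $h=2^{-m}$ and $\omega=e^{2\pi\mathrm i/\kappa}$. Let $X$ be uniformly
distributed on the grid and $U_0,\dots,U_{\kappa-1}$ uniformly distributed on
$Y$, all independent. Set $Z=\sum_{l=1}^{\kappa-1}\omega^lU_l$ and
\[
 H(\zeta)=\EE\,F(U_0+\zeta Z),\qquad
 \Phi(\zeta)=\EE\,F\bigl(X+\zeta(U_0+Z)\bigr).
\]
The coordinates of $Z$ and of $U_0+Z$ have modulus at most $\kappa$. So for
$|\zeta|<r$ both arguments of $F$ lie in $\Omega$. On this disc $H$ and $\Phi$ are
holomorphic and bounded by $M$, and their $k$-th Taylor coefficients at $0$ have
modulus at most $Mr^{-k}$. Let $H_\kappa$ be the Taylor polynomial of $H$ of
order $\kappa-1$. It does not depend on $m$, and $H_\kappa(0)=\int_YF$. We make
two observations.
\begin{itemize}
\item[(i)] $X+hU_0$ is uniform on $Y$ and independent of $Z$. Hence
$\Phi(h)=H(h)$ if $h<r$.
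\item[(ii)] Multiplying $U_0+Z=\sum_{l=0}^{\kappa-1}\omega^lU_l$ by $\omega$
permutes the $U_l$ cyclically, which preserves the distribution. Hence
$\Phi(\omega\zeta)=\Phi(\zeta)$, and the Taylor coefficients of $\Phi$ of orders
$1,\dots,\kappa-1$ vanish.
\end{itemize}
Since $\Phi(0)=G_mF$, for $h\le r/2$ we obtain
\[
 |G_mF-H_\kappa(h)|\le|\Phi(0)-\Phi(h)|+|H(h)-H_\kappa(h)|
 \le2M\sum_{k\ge\kappa}\Bigl(\frac hr\Bigr)^k\le4M\Bigl(\frac hr\Bigr)^\kappa .
\]
For $h>r/2$ we simply use
$|G_mF|+|H_\kappa(h)|\le M+M\sum_{k<\kappa}2^{-k}(2h/r)^k\le3M(2h/r)^\kappa$.
\end{proof}

\subsection{Bound on the generalization gap}

\begin{thm}\label{thm:gap}
Let $\alpha\ge2$ and $p\le1/\alpha$, and assume (A1) and (A2). Let $Q$ be an EPL
or IPL rule of order $\alpha$ whose generating vectors are CBC vectors for
$w_\beta$. In the IPL case, $w_\beta$ is carried over to $\calI_{\alpha d,m}$ by the
bijection of Definition \ref{def:ipl}. Then
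\begin{equation}\label{eq:squares}
 \bigl|\calE_G(\theta)^2-\calE_T^{(\alpha)}(\theta)^2\bigr|\le C_0MN^{-\alpha},
\end{equation}
where $M$ is the constant of Proposition \ref{prop:holo} and $C_0$ depends only on
$\alpha,\beta,\eps$. If moreover $\calE_G(\theta)\ge c>0$ for all $d$, as is assumed
in \cite{LMRS21}, then
\[
 \bigl|\calE_G(\theta)-\calE_T^{(\alpha)}(\theta)\bigr|\le CN^{-\alpha},
\]
where $C=C_0M/c$ is independent of $d$ and $N$.
\end{thm}

\begin{proof}
Let $F$ be as in Proposition \ref{prop:holo}, and consider first an EPL rule. Put
$C_1=(2K)^\alpha+4(2/r_\alpha)^\alpha$. By \eqref{eq:lattice} and Proposition
\ref{prop:grid}, on each level $l$ we have
\[
 |Q_lF-H_\alpha(2^{-l})|\le C_1M\,2^{-\alpha l}.
\]
By \eqref{eq:rich}, $\sum_\tau a_\tau H_\alpha(2^{-(m-\tau+1)})=H_\alpha(0)=\int_YF$.
Since $2^{-(m-\tau+1)}<2^\tau/N$, it follows that
\begin{equation}\label{eq:quad}
 \Bigl|QF-\int_YF\Bigr|\le C_0MN^{-\alpha}
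\end{equation}
with $C_0=C_1\sum_\tau|a_\tau|2^{\alpha\tau}$.

For an IPL rule, apply Lemma \ref{lem:coef} on $\calI_{d,\alpha m}$, relabel the
digits, and apply Proposition \ref{prop:cbc} on $\calI_{\alpha d,m}$. This gives
$|QF-G_{\alpha m}F|\le M(2K)^\alpha N^{-\alpha}$. Proposition \ref{prop:grid} with
$\kappa=1$ gives $|G_{\alpha m}F-\int_YF|\le(8/r_1)MN^{-\alpha}$. So \eqref{eq:quad}
holds with $C_0=(2K)^\alpha+8/r_1$.

In both cases $\calE_G^2=\int_YF\ge0$ and $(\calE_T^{(\alpha)})^2=|QF|$, so
\eqref{eq:quad} implies \eqref{eq:squares}. Dividing by
$\calE_G+\calE_T^{(\alpha)}\ge c$ gives the last assertion.
\end{proof}

\begin{remark}
The training points are determined by $\alpha,\beta,\eps,d,m$, up to the choice
of moduli and of minimizers. They serve all $g$ and $\theta$ satisfying (A1) and
(A2) at once. They can be computed with a number of arithmetic operations that
is polynomial in $d$ and $N$. Indeed, the first step in the proof of Proposition
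\ref{prop:cbc} gives, for $w=w_\beta$,
\[
 B_1+\dots+B_j=2^{-m}\sum_{n\in\FF_{2^m}}\sum_{k=1}^{jm}k^k\,
 e_k\bigl(((-1)^{t_s(n)}\lambda_s)_{s\in\calI_{j,m}}\bigr),
\]
where $e_k$ is the $k$-th elementary symmetric polynomial.
\end{remark}

\subsection{Impact of the search criterion}
\label{sec:spod}
The proof of the theorem is complete. As a supplement, we show that it also
applies to EPL rules built with the customary criterion of \cite{DGY19} and SPOD
weights, for which a fast search is available \cite{DLS22}.

Fix an integer $\bar\alpha\ge\alpha$, a constant $c_0\ge1$, and
$\tilde\beta\in\ell^{1/\alpha}(\NN)$ with $\tilde\beta_j\ge e\beta_j/\eps$. The SPOD
weights of order $\bar\alpha$ are
\[
 \gamma_\frku=\sum_{\nu\in\{1:\bar\alpha\}^\frku}|\nu|!
 \prod_{j\in\frku}2^{\delta(\nu_j,\bar\alpha)}\tilde\beta_j^{\nu_j},
\]
where $\delta$ is the Kronecker symbol. For finite nonempty $V\subset\NN^2$, let
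$\frku$ be the set of coordinates that occur in $V$. Form $V^*\subseteq V$ by
keeping the $\bar\alpha$ largest digit positions in each coordinate, or all of them
if there are fewer. Put
\[
 v(V)=c_0^{|\frku|}\gamma_\frku\prod_{(j,i)\in V^*}2^{-i}.
\]
In our notation, the customary search chooses $q_j$ to minimize the sum of $v(V)$
over all finite nonempty $V\subset\{1:j\}\times\NN$ with $(V\cap\calI)\cdot q=0$.
The terms with $V\cap\calI=\emptyset$ are constant and may be omitted.

\begin{proposition}\label{prop:spod}
Let $Q$ be an EPL rule of order $\alpha$ built by this search. Let
$1<\kappa\le\alpha$ and $\kappa<\bar\alpha$. Then the bounds of Theorem \ref{thm:gap}
hold with $N^{-\kappa}$ in place of $N^{-\alpha}$, with constants independent of $d$
and $N$. In particular, $\bar\alpha=\alpha+1$ gives the rate $N^{-\alpha}$.
\end{proposition}

\begin{proof}
For $S\in\calD_j$, let $w(S)$ be the sum of $v(V)$ over all finite
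$V\subset\{1:j\}\times\NN$ with $V\cap\calI=S$. At step $j$ the criterion differs
from $B_j$ by terms that do not involve $q_j$. So the search returns a CBC vector
for $w$. Lemma \ref{lem:coef} with $T=S^*$ and the inequality $k^k\le e^kk!$ give
$|\hat f(S)|\le Mw_\beta(S^*)\le Mv(S)\le Mw(S)$.

It remains to bound $\sum_Sw(S)^{1/\kappa}$. For a single coordinate, consider
$D=\sum_E\prod_{i\in E^*}2^{-i/\kappa}$, where $E$ runs over the finite nonempty
subsets of $\NN$. The sets with $|E|<\bar\alpha$ contribute at most
$\prod_{i\ge1}(1+2^{-i/\kappa})$. Those with $|E|\ge\bar\alpha$ and $\min E^*=l$
contribute at most
\[
 2^{l-1}\,2^{-l\bar\alpha/\kappa}\Bigl(\sum_{i\ge1}2^{-i/\kappa}\Bigr)^{\bar\alpha-1},
\]
which is summable in $l$. Thus $D<\infty$. Put $D'=\max(1,2c_0D)$. We use
subadditivity, encode each pair $(\frku,\nu)$ by the set
$\{(j,l):j\in\frku,\ 1\le l\le\nu_j\}$ of size $|\nu|$, and argue as for
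\eqref{eq:K}. This yields
\[
 \sum_Sw(S)^{1/\kappa}\le\sum_{\frku\ne\emptyset}(c_0D)^{|\frku|}\gamma_\frku^{1/\kappa}
 \le\sum_{k\ge1}(k!)^{1/\kappa-1}
 \Bigl(\bar\alpha D'\sum_{j\ge1}\tilde\beta_j^{1/\kappa}\Bigr)^k=:K'<\infty .
\]
Proposition \ref{prop:cbc} now gives $|Q_mF-G_mF|\le M(2K')^\kappa2^{-\kappa m}$. Use
this in place of \eqref{eq:lattice} in the proof of Theorem \ref{thm:gap}.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The bound of \cite{LMRS21} follows from one property of the squared error: it is
holomorphic and bounded on $\Omega$. The summability of $\beta^{1/\alpha}$ makes the
lattice reproduce the grid up to $O(N^{-\alpha})$. The summability of $\beta$ alone
makes the grid mean a polynomial in the mesh width, up to the same order.
Extrapolation then returns the constant term of this polynomial, which is the
integral.

We close with some comments on the scope of the result.
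\begin{itemize}
\item The theorem concerns suitably constructed generating vectors. We obtain the
exact rate $N^{-\alpha}$ for the criterion \eqref{eq:w} and for SPOD criteria of
order $\bar\alpha>\alpha$. For $\bar\alpha=\alpha$ we claim only $N^{-\kappa}$ for every
$\kappa<\alpha$, which is the rate of the worst-case theory in \cite{DGY19}. A bound
in a Sobolev space of mixed smoothness $\alpha$ cannot by itself give $N^{-\alpha}$
when $d\ge2$, because the optimal worst-case error there carries a logarithmic
factor \cite[Chapter 8]{DTU18}.
\item As in \cite{LMRS21}, the constant depends on $\theta$. Here it does so only
through $\max_\calC|\Psi|$. The bound is therefore uniform over any family of
networks satisfying (A2) on which this quantity is bounded and
$\calE_G\ge c$. Without the lower bound on $\calE_G$, \eqref{eq:squares} still
bounds the gap by $(C_0M)^{1/2}N^{-\alpha/2}$.
\item We have not tried to make the constants small. We also say nothing about the
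size of the training error, or about whether a training algorithm preserves (A2).
\end{itemize}

{\small
\begin{thebibliography}{99}

\bibitem{BV12} A.~Bhandari and C.~Vignat.
A probabilistic interpretation of the Volkenborn integral.
arXiv:1201.3701, 2012.

\bibitem{CCS15} A.~Chkifa, A.~Cohen, and Ch.~Schwab.
Breaking the curse of dimensionality in sparse polynomial approximation of
parametric PDEs. \emph{J. Math. Pures Appl.}, 103:400--428, 2015.

\bibitem{D09} J.~Dick.
The decay of the Walsh coefficients of smooth functions.
\emph{Bull. Aust. Math. Soc.}, 80:430--453, 2009.

\bibitem{DFZ26} J.~Dick, M.~Feischl, and F.~Zehetgruber.
High probability derivative bounds for random tanh neural networks on a
hypercube. arXiv:2608.26526, 2026.

\bibitem{DGSY17} J.~Dick, T.~Goda, K.~Suzuki, and T.~Yoshiki.
Construction of interlaced polynomial lattice rules for infinitely
differentiable functions. \emph{Numer. Math.}, 137:257--288, 2017.

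\bibitem{DGY19} J.~Dick, T.~Goda, and T.~Yoshiki.
Richardson extrapolation of polynomial lattice rules.
\emph{SIAM J. Numer. Anal.}, 57:44--69, 2019.

\bibitem{DKLNS14} J.~Dick, F.~Y. Kuo, Q.~T. Le~Gia, D.~Nuyens, and Ch.~Schwab.
Higher order QMC Petrov--Galerkin discretization for affine parametric operator
equations with random field inputs.
\emph{SIAM J. Numer. Anal.}, 52:2676--2702, 2014.

\bibitem{DKPS05} J.~Dick, F.~Y. Kuo, F.~Pillichshammer, and I.~H. Sloan.
Construction algorithms for polynomial lattice rules for multivariate
integration. \emph{Math. Comp.}, 74:1895--1921, 2005.

\bibitem{DLS16} J.~Dick, Q.~T. Le~Gia, and Ch.~Schwab.
Higher order quasi-Monte Carlo integration for holomorphic, parametric operator
equations. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4:48--79, 2016.

\bibitem{DLS22} J.~Dick, M.~Longo, and Ch.~Schwab.
Extrapolated polynomial lattice rule integration in computational uncertainty
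quantification. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10:651--686, 2022.

\bibitem{DTU18} D.~D\~ung, V.~Temlyakov, and T.~Ullrich.
\emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{G75} I.~J. Good.
A new formula for cumulants.
\emph{Math. Proc. Cambridge Philos. Soc.}, 78:333--337, 1975.

\bibitem{KKNS25} A.~Keller, F.~Y. Kuo, D.~Nuyens, and I.~H. Sloan.
Regularity and tailored regularization of deep neural networks, with application
to parametric PDEs in uncertainty quantification. Preprint, 2025.

\bibitem{KSS12} F.~Y. Kuo, Ch.~Schwab, and I.~H. Sloan.
Quasi-Monte Carlo finite element methods for a class of elliptic partial
differential equations with random coefficients.
\emph{SIAM J. Numer. Anal.}, 50:3351--3374, 2012.

\bibitem{LMRS21} M.~Longo, S.~Mishra, T.~K. Rusch, and Ch.~Schwab.
Higher-order quasi-Monte Carlo training of deep neural networks.
arXiv:2009.02713, 2020.

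\bibitem{MSM14} M.~Matsumoto, M.~Saito, and K.~Matoba.
A computable figure of merit for quasi-Monte Carlo point sets.
\emph{Math. Comp.}, 83:1233--1250, 2014.

\bibitem{MR21} S.~Mishra and T.~K. Rusch.
Enhancing accuracy of deep learning algorithms by training with low-discrepancy
sequences. \emph{SIAM J. Numer. Anal.}, 59:1811--1834, 2021.

\bibitem{N92} H.~Niederreiter.
Low-discrepancy point sets obtained by digital constructions over finite fields.
\emph{Czechoslovak Math. J.}, 42:143--166, 1992.

\bibitem{S17} K.~Suzuki.
Super-polynomial convergence and tractability of multivariate integration for
infinitely times differentiable functions.
\emph{J. Complexity}, 39:51--68, 2017.

\bibitem{Y17} T.~Yoshiki.
Bounds on Walsh coefficients by dyadic difference and a new Koksma--Hlawka type
inequality for quasi-Monte Carlo integration.
\emph{Hiroshima Math. J.}, 47:155--179, 2017.

\end{thebibliography}
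}
\end{document}
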